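# Averaging over all linear mixed-effects models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider weight choice when the candidates are all the best linear unbiased predictors that can be built from given covariates, with any covariance matrix for the $k$ random effects. The errors are normal with known variance, the design is arbitrary, and no candidate need be correct. Suppose that there are $n\geqslant k$ clusters of size $m$ and at most $km$ fixed effects, and that the conditional means are bounded in mean square. Write $\ell=\log(e+n/k)$. We prove that a Mallows criterion has expected loss per observation within order $(k\ell/n)^{1/2}$ of that of the best average chosen in hindsight. The covariance parameters may therefore far outnumber the observations. When $k\geqslant 6m\ell$, no method improves this rate by more than logarithmic factors for all designs. When $k\geqslant2m$, asymptotic optimality for all designs requires $n/k\to\infty$, even under a correct model. Finally, for bounded cluster sizes and a correct linear model with sub-Gaussian conditional means, cluster-specific weights approach the Bayes risk of an unknown nonnormal random-effects distribution at the same rate in $k/n$, up to logarithmic factors.

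*Some key words:* Asymptotic optimality; Empirical Bayes; Minimax regret; Model averaging; Unstructured covariance.

## 1. INTRODUCTION

Fitting a linear mixed-effects model requires a decision about which effects are random and how they covary. With $k$ potential random effects, an unrestricted covariance matrix has $k(k+1)/2$ parameters, while each cluster may supply only a few observations. Model averaging avoids committing to one decision. Hansen (2007) and Wan et al. (2010) showed that Mallows weights are asymptotically optimal in linear regression, and Zhang et al. (2014) obtained such a result for mixed models. Their theory treats a nonrandom list of models, each with a bounded number of covariance parameters, under conditions on the convergence and the derivatives of the fitted parameters. It leaves open how much of the covariance structure can be left to the data.

Related work also restricts the candidates. Bellec (2018) and Peng (2026) aggregated finite lists of given affine estimators, and Barnhard (2026) averaged finitely many trained shrinkage rules under smoothness conditions. Xie et al. (2012) optimized an unbiased risk estimate over a scalar variance, and Kwon (2025) did so over all covariance matrices of a fixed dimension. For growing $k$, Jin et al. (2024) estimated an unstructured covariance matrix from $n$ clusters with random designs when $k^2/n\to0$, while Maurer (2009) obtained dimension-free bounds under norm constraints. For nonnormal random effects, the empirical Bayes bounds of Soloff et al. (2025) contain a power of $\log n$ that grows with the dimension, and Song et al. (2026) proved regret consistency in random-coefficient panels.

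In this paper we average over all covariance matrices at once, with no condition on the design. For normal errors of known variance, clusters of equal size, means bounded in mean square and a moderate number of fixed effects, the cost per observation is at most of order $(k/n)^{1/2}$, up to logarithmic factors. This order is unavoidable when the clusters are small relative to $k$. Thus the cost is governed by the number of clusters per random effect, and not by the number of covariance parameters. For bounded clusters and a correct model with sub-Gaussian means, we also show that normality of the random effects can be dropped at only a logarithmic further cost.

The main step is an exact representation of every best linear unbiased predictor as an average of predictors built from a few simulated random effects. The latter have the form of the ensemble Kalman update with perturbed observations (Burgers et al., 1998). Approximate rank reduction by Gaussian sampling is known in semidefinite programming (So et al., 2008), and a similar square-root rate occurs in max-norm matrix completion (Srebro & Shraibman, 2005). Other borrowed arguments are credited where they are used.

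## 2. MODEL AVERAGING AND WEIGHT CHOICE

We observe
$$
y_i=\mu_i+\varepsilon_i\qquad(i=1,\ldots,n),\tag{1}
$$
where $y_i$ has length $m_i$. Let $N=\sum_i m_i$, and let $y$, $\mu$ and $\varepsilon$ be the stacked vectors. Throughout, $\varepsilon\sim N(0,\sigma^2I_N)$, and $\mu$ is either fixed or random and independent of $\varepsilon$, with $E\|\mu\|^2<\infty$. The candidate models are
$$
\mu_i=X_i\beta+Z_ib_i,\qquad b_i\sim N(0,\sigma^2D)\ \text{independently},\tag{2}
$$
where $X_i$ and $Z_i$ are arbitrary nonrandom matrices of sizes $m_i\times p$ and $m_i\times k$. The parameter $\theta=(\beta,D)$ ranges over all vectors $\beta$ and all nonnegative-definite matrices $D$. This covers every subset of the fixed and random effects and every covariance structure.

Write $X=(X_1',\ldots,X_n')'$, $A_D=\mathrm{diag}\{(I_{m_i}+Z_iDZ_i')^{-1}\}$ and $P_D=I_N-A_D$. The predictor of $\mu$ under $\theta$ and its generalized residual sum of squares are
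$$
\hat\mu_\theta=X\beta+P_D(y-X\beta),\qquad \mathrm{RSS}(\theta)=(y-X\beta)'A_D(y-X\beta).
$$
Let $\mathcal W$ be the set of all finitely supported probability distributions on $\theta$. If $w$ puts weight $w_s$ on $\theta_s=(\beta_s,D_s)$, define
$$
\hat\mu(w)=\sum_sw_s\hat\mu_{\theta_s},\qquad P(w)=\sum_sw_sP_{D_s},\qquad L(w)=\|\hat\mu(w)-\mu\|^2 .
$$
Given an estimator $\hat\sigma^2$ and $0\leqslant\lambda\leqslant1$, our criterion is
$$
\hat C_\lambda(w)=\|y-\hat\mu(w)\|^2+2(1+\lambda)\hat\sigma^2\,\mathrm{tr}\,P(w)+\lambda\sum_sw_s\mathrm{RSS}(\theta_s).\tag{3}
$$
For $\lambda=0$ this is the Mallows criterion with the parameters treated as known. Unlike the criterion of Zhang et al. (2014), it has no derivative correction of the kind derived by Greven & Kneib (2010).

Let $\mathcal W_0$ be any nonempty subset of $\mathcal W$, possibly depending on $y$, and let $\hat w$ minimize (3) over $\mathcal W_0$ to within $\sigma^2$. All data-dependent choices are assumed measurable. Let $\mathcal W_y$ consist of the weights supported on $\{\theta:\mathrm{RSS}(\theta)\leqslant\|y\|^2\}$.

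*Remark* 1. For any $D$, generalized least squares on any subset of the fixed effects gives $\mathrm{RSS}(\theta)\leqslant y'A_Dy\leqslant\|y\|^2$. Hence $\mathcal W_y$ contains all averages of empirical best linear unbiased predictors, however the covariance matrices were estimated and however the models were screened. For a finite list of fits, minimizing (3) is a quadratic program. We do not claim an efficient algorithm for minimization over all of $\mathcal W_y$ or $\mathcal W$.

Put $q=\max_i\mathrm{rank}(Z_i)$, assumed positive, and
$$
d=kq+p,\qquad K=d\log(e+nq/d).
$$
Define $Q(w)=\sum_sw_sQ(\theta_s)$, where
$$
Q(\theta)=(\mu-X\beta)'A_D(\mu-X\beta)+\sigma^2\,\mathrm{tr}\,P_D ,
$$
and let $\Delta=N|\hat\sigma^2-\sigma^2|$. Unless otherwise stated, $C$ and $c$ denote positive absolute constants.

**THEOREM 1.** *Under* (1), *the following hold for every design and every* $\mathcal W_0$.

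(i) *If* $0<\lambda\leqslant1$, *then*
$$
E\{L(\hat w)\}\leqslant E\Big[\inf_{w\in\mathcal W_0}\{L(w)+2\lambda Q(w)\}\Big]+C\sigma^2K/\lambda+4E(\Delta).
$$

(ii) *If* $\lambda=0$ *and* $\mathcal W_0\subset\mathcal W_y$, *then*
$$
E\Big\{L(\hat w)-\inf_{w\in\mathcal W_0}L(w)\Big\}\leqslant C\sigma\{K(E\|\mu\|^2+N\sigma^2)\}^{1/2}+C\sigma^2K+2E(\Delta).
$$

Neither the number of candidates nor the number of covariance parameters appears. Suppose that $\sigma^2$ is known, $m_i=m$, $p\leqslant km$, $n\geqslant k$ and $E\|\mu\|^2=O(N\sigma^2)$. Then the bound in (ii) is of order
$$
\sigma^2N(k\ell/n)^{1/2},\qquad \ell=\log(e+n/k).\tag{4}
$$

Part (i) remains informative when the means are arbitrarily large. Let
$$
\xi_N=E\|\mu-E(\mu\mid y)\|^2
$$
be the Bayes risk. If (2) holds at $\theta_0$, then $E\|\hat\mu_{\theta_0}-\mu\|^2=\xi_N$ and $E\{Q(\theta_0)\}=2\xi_N$. With $\mathcal W_0=\mathcal W$ and known $\sigma^2$, the risk is therefore at most $(1+4\lambda)\xi_N+C\sigma^2K/\lambda$ for every $\theta_0$.

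Asymptotic optimality follows under any normal mixed model, whether or not it uses the candidate covariates. All dimensions may vary with $N$, and $\sigma^2$ is fixed.

**COROLLARY 1.** *In* (1), *let* $\mu$ *be normal with any mean and covariance matrix. Take* $\lambda=0$ *and* $\mathcal W_0\subset\mathcal W_y$. *If* $E\|\mu\|^2=O(N)$, $NK/\xi_N^2\to0$ *and* $\Delta=o_p(\xi_N)$, *then* $L(\hat w)/\inf_{w\in\mathcal W_0}L(w)\to1$ *in probability.*

For equal cluster sizes and $\xi_N$ of order $N$, the condition on $K$ holds as soon as $n/k\to\infty$ and $p/N\to0$. The condition on $\Delta$ is the analogue of (A8) of Zhang et al. (2014). It is a real restriction, because data with $m_i\leqslant k$ need not identify $\sigma^2$.

The next theorem gives lower bounds. A predictor means any measurable function of $y$.

**THEOREM 2.** *Let* $p=0$, *let all clusters have size* $m$, *and let* $\sigma^2$ *be known.*

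(i) *If* $k\geqslant6m\ell$, *there are matrices* $Z_i$ *with entries in* $\{0,1\}$ *such that, for every predictor* $\tilde\mu$, *some normal distribution of* $\mu$ *with* $E\|\mu\|^2\leqslant3N\sigma^2$ *gives*
$$
E\Big\{\|\tilde\mu-\mu\|^2-\inf_{w\in\mathcal W}L(w)\Big\}\geqslant c\sigma^2N\ell^{-1}\min\{1,(k/n)^{1/2}\}.
$$

(ii) *If* $k\geqslant2m$, *there are matrices* $Z_i$ *with entries in* $\{0,1\}$ *such that, for every predictor* $\tilde\mu$, *some model* (2) *with* $I_m\preceq Z_iDZ_i'\preceq3I_m$ *for all* $i$ *gives*
$$
E\|\tilde\mu-\mu\|^2-\xi_N\geqslant c\sigma^2\min\{N,\ N(k/n)^{1/2},\ k^2\}.
$$

Since $\mathcal W_y=\mathcal W$ when $p=0$, part (i) shows that (4) is the minimax rate to within a factor $\ell^{3/2}$ whenever $n\geqslant k\geqslant6m\ell$. It makes no claim for fixed $k$ and $n\to\infty$.

Part (ii) shows that, for $k\geqslant2m$, the threshold $n/k\to\infty$ is exact. In its models $N\sigma^2/2\leqslant\xi_N\leqslant N\sigma^2$ and $E\{\inf_wL(w)\}\leqslant\xi_N$. If $n/k$ stays bounded, every weight choice has worst-case expected excess loss of order $N$. The variables $L(\hat w)/N\leqslant(\|y\|+\|\mu\|)^2/N$ are uniformly integrable, so along these models the ratio in Corollary 1 cannot tend to one for $\mathcal W_0=\mathcal W$.

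## 3. CLUSTER-SPECIFIC WEIGHT CHOICE

When the random effects are not normal, the best predictor is in general nonlinear, and the weights must be allowed to vary between clusters. Suppose that $m_i\leqslant m$, that $\sigma$ is known and scaled to one, and that
$$
\mu_i=X_i\beta+Z_ib_i,\qquad E\{\exp(\|\mu_i\|^2/\kappa)\}\leqslant2\quad(i=1,\ldots,n),\tag{5}
$$
where $\kappa$ is known. The $b_i$ are independent with a common, otherwise unrestricted, distribution on $\mathbb R^k$.

Put
$$
\delta=(k+p)/n,\qquad \Lambda=\log(1/\delta),\qquad R=\{8(\kappa+1)\Lambda\}^{1/2},\qquad S=\lceil\delta^{-1/2}\rceil .
$$
Let $[x]$ round each coordinate of $x$ to the nearest point of $\delta^3\mathbb Z\cap[-R,R]$, with ties rounded down. Any coefficient vectors $\gamma_1,\ldots,\gamma_S\in\mathbb R^{p+k}$ give fits $u_{si}=[(X_i,Z_i)\gamma_s]$ and an averaging rule $h=(h_1,\ldots,h_n)$, where
$$
h_i(x)=\sum_{s=1}^Sw_{si}(x)u_{si},\qquad w_{si}(x)=\frac{\exp(-\|x-u_{si}\|^2/2)}{\sum_t\exp(-\|x-u_{ti}\|^2/2)} .
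$$
These rules form a finite set $\mathcal F$. With $B_i=[-2R,2R]^{m_i}$, let $\check h$ minimize $\sum_i\check C_i(h)$ over $\mathcal F$, where
$$
\check C_i(h)=\big\{\|y_i-h_i(y_i)\|^2+2\,\mathrm{div}\,h_i(y_i)\big\}\,1(y_i\in B_i)
$$
is, up to a term free of $h$, a truncated form of the risk estimate of Stein (1981). Here $\mathrm{div}\,h_i=\sum_sw_{si}\|u_{si}-h_i\|^2$. Let $\check\mu$ have blocks $\check h_i(y_i)$.

**THEOREM 3.** *Under* (1) *and* (5), *with* $\sigma=1$, $m_i\leqslant m$ *and* $n\geqslant3(k+p)$, *every design satisfies*
$$
E\|\check\mu-\mu\|^2\leqslant\xi_N+C_{m,\kappa}\,n\Big(\frac{k+p}{n}\Big)^{1/2}\Big(\log\frac n{k+p}\Big)^{6+m/2},
$$
*where* $C_{m,\kappa}$ *depends only on* $m$ *and* $\kappa$.

Thus, for fixed $m$ and $\kappa$, the Bayes risk per cluster is attained as soon as $n/(k+p)\to\infty$. This holds although the unknown distribution is $k$-dimensional and need not be identified. For $p=0$, $k\geqslant2m$, $\kappa\geqslant12m$ and $3k\leqslant n\leqslant k^3$, the normal models of Theorem 2(ii) satisfy (5), so the rate is optimal up to logarithmic factors. The result is statistical, since an exhaustive search of $\mathcal F$ is not practical.

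## 4. EXAMPLES

The examples are analytic, and $\sigma^2=1$ is known.

*Example* 1. The best average can have far smaller risk than every single mixed model. Let $p=0$ and $m_i=1$, and let $e_1,\ldots,e_k$ be the coordinate vectors. For each $j$, take $kn_0$ clusters with $Z_i=e_j'$ and $\mu_i=0$. Take $n_0$ further clusters with $Z_i=k^{-1}(1,\ldots,1)$ and $\mu_i^2=k$.

A fixed $D$ gives shrinkage factors $\pi_1,\ldots,\pi_k$ in the first $k$ groups and $\pi_0$ in the last. The variance of an average is at most the largest variance, so $\pi_0\leqslant\max_{j\geqslant1}\pi_j$. The risk is therefore at least
$$
kn_0\{(1-\pi_0)^2+\pi_0^2\}\geqslant kn_0/2 .
$$
Equal weights on the matrices $D=xe_je_j'$ give risk tending to $2n_0$ as $x\to\infty$. For fixed $k$ and $n_0\to\infty$, Theorem 1(ii) with $\mathcal W_0=\mathcal W$ yields $E\{L(\hat w)\}\leqslant\{2+o(1)\}n_0$. The asymptotic gain is a factor of at least $k/4$.

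*Example* 2. Let $m_i=5$, $k=p=\lfloor n^{3/4}\rfloor$ and $E\|\mu\|^2=O(n)$. There are about $n^{3/2}/2$ covariance parameters and only $5n$ observations, yet (4) bounds the expected excess loss per observation by $O(n^{-1/8}\log^{1/2}n)$. The same bound holds within a list of models generated from the data by the adaptive lasso of Bondell et al. (2010), as in Example 2 of Zhang et al. (2014), when the fixed effects are fitted by generalized least squares.

## APPENDIX

### *Preliminary lemmas*

We take $\sigma=1$ throughout. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

Let $F_0,\ldots,F_\nu$ be affine maps from $\mathbb R^M$ to itself. Let $\mathcal X$ be the set of $x$ that are, for some $\vartheta\in\mathbb R^\nu$, the unique solution of
$$
F_0(x)+\sum_{j=1}^\nu\vartheta_jF_j(x)=0.\tag{A1}
$$
The first lemma bounds the Hilbert function of $\mathcal X$. General bounds of this kind are due to Chardin (1989); here a direct argument is available.

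**LEMMA A1.** *The restrictions to* $\mathcal X$ *of the polynomials of degree at most* $t$ *form a space of dimension at most*
$$
\mathcal H_t=\sum_{j=0}^\nu\binom Mj\binom tj .
$$

*Proof.* Let $\mathcal P$ be the space of these polynomials on $\mathbb R^M$. The number $\mathcal H_t$ counts its monomials that involve at most $\nu$ variables, so we may assume $M>\nu$.

Let $\mathcal I(F)\subset\mathcal P$ be spanned by the products of a maximal minor of the $M\times(\nu+1)$ matrix $F(x)=\{F_0(x),\ldots,F_\nu(x)\}$ with a monomial of degree at most $t-\nu-1$. It is the zero space if $t\leqslant\nu$. By (A1), its elements vanish on $\mathcal X$.

Consider $F^*$ with entries $F^*_{lj}(x)=l^jx_l$. By the Vandermonde formula, its maximal minors are nonzero multiples of the products of $\nu+1$ distinct variables. Hence $\mathcal I(F^*)$ has codimension $\mathcal H_t$. Put $F^{(z)}=(1-z)F+zF^*$. The spanning vectors of $\mathcal I(F^{(z)})$ depend polynomially on $z$, so this space has codimension at most $\mathcal H_t$ for all but finitely many $z$.

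If the lemma failed, there would be $\mathcal H_t+1$ points of $\mathcal X$ whose evaluation functionals on $\mathcal P$ are linearly independent. Keep their parameters $\vartheta$ fixed and replace $F$ by $F^{(z)}$. For small $z$ the solutions remain unique and vary continuously, so their evaluation functionals remain independent. These functionals annihilate $\mathcal I(F^{(z)})$, which contradicts the bound on its codimension. □

The next lemma compares a supremum with a high moment, an idea used by Barvinok (2002).

**LEMMA A2.** *Let* $\mathcal U\subset\mathbb R^N$ *be an affine image of* $\mathcal X$, *let* $g\sim N(0,I_N)$, *and put* $\Psi=\sup_{u\in\mathcal U}(g'u)^2/\|u\|^2$, *with* $0/0=0$. *Then* $E(\Psi)\leqslant4es$, *where* $s=\lceil\nu\log\{e(1+M/\nu)\}\rceil$.

*Proof.* The coordinates of the tensor $u^{\otimes2s}$ are polynomials of degree at most $2s$ on $\mathcal X$. By Lemma A1, these tensors span a space of dimension
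$$
J\leqslant\mathcal H_{2s}\leqslant4^s\binom{M+\nu}{\nu}\leqslant(4e)^s .
$$
From the compact closure of $\{u/\|u\|:u\in\mathcal U,\ u\neq0\}$, choose $u_1,\ldots,u_J$ whose tensor powers span a parallelotope of maximal volume. By Cramer's rule, every $u$ in this closure satisfies $u^{\otimes2s}=\sum_ja_ju_j^{\otimes2s}$ with $|a_j|\leqslant1$. Taking inner products with $g^{\otimes2s}$ gives $\Psi^s\leqslant\sum_j(g'u_j)^{2s}$. Each term has expectation $(2s-1)!!\leqslant s^s$. Thus $E(\Psi^s)\leqslant(4es)^s$, and Jensen's inequality completes the proof. □

For $\theta=(\beta,D)$, write
$$
v=\mu-X\beta,\qquad T_1(\theta)=\varepsilon'A_Dv,\qquad T_2(\theta)=\varepsilon'P_D\varepsilon-\mathrm{tr}\,P_D .
$$

**LEMMA A3.** *There is a random variable* $\Gamma\geqslant0$ *with* $E(\Gamma)\leqslant CK$ *such that, simultaneously for all* $\theta$,
$$
|T_1(\theta)|+|T_2(\theta)|\leqslant\{\Gamma Q(\theta)\}^{1/2}+\Gamma.\tag{A2}
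$$

*Proof.* Condition on $\mu$. After a rotation within each cluster, we may assume that only the first $q_i\leqslant q$ rows of $Z_i$ are nonzero. A superscript $\circ$ denotes restriction to these rows. Put $A_i=(I+Z_i^\circ DZ_i^{\circ\prime})^{-1}$ and $P_i=I-A_i$. The matrix $P_D$ consists of the blocks $P_i$, padded with zeros.

We first construct the representation of $P_D$. Let $r=2q+1$. Let $U$ be a $k\times r$ matrix with independent $N(0,D)$ columns, and let the $V_i$ be $q_i\times r$ standard normal matrices, all independent of each other and of $\varepsilon$. Set
$$
W_i=Z_i^\circ U,\qquad Y_i=W_i+V_i,\qquad \tilde P_i=W_iY_i'(Y_iY_i')^{-1},
$$
and assemble the $\tilde P_i$ into an $N\times N$ matrix $\tilde P$, again padded with zeros.

Normal regression gives $W_i=P_iY_i+\Xi_i$, where $\Xi_i$ is independent of $Y_i$ and has independent $N(0,P_i)$ columns. Hence $\tilde P_i-P_i=\Xi_iY_i'(Y_iY_i')^{-1}$. The inverse Wishart mean is $E\{(Y_iY_i')^{-1}\}=A_i/(r-q_i-1)$. It follows that $E(\tilde P_i)=P_i$ and, for fixed $x$,
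$$
E\|(\tilde P_i-P_i)x\|^2=\frac{\mathrm{tr}(P_i)\,x'A_ix}{r-q_i-1},\qquad
E\|(\tilde P_i-P_i)'x\|^2=\frac{\mathrm{tr}(A_i)\,x'P_ix}{r-q_i-1}.
$$
Both traces are at most $q\leqslant r-q_i-1$. Since $A_D^2\preceq A_D$ and $P_D^2\preceq P_D$, we obtain, for every $x\in\mathbb R^N$,
$$
E(\tilde P)=P_D,\qquad E\|(I-\tilde P)x\|^2\leqslant2x'A_Dx,\qquad E\|\tilde P'x\|^2\leqslant2x'P_Dx.\tag{A3}
$$

Next fix $V=(V_1,\ldots,V_n)$ and $h\in\mathbb R^N$, and regard $\vartheta=(U,\beta)$ as a free parameter of dimension $\nu=kr+p$. Consider two linear systems in the unknowns $a_i\in\mathbb R^r$, $c_i\in\mathbb R^{q_i}$ $(i=1,\ldots,n)$ and $\gamma\in\mathbb R^p$:
$$
a_i=Y_i'c_i,\qquad Y_ia_i=v_i^\circ,\qquad\gamma=\beta;\tag{A4}
$$
$$
a_i=Y_i'c_i-W_i'h_i^\circ,\qquad Y_ia_i=0,\qquad\gamma=\beta.\tag{A5}
$$
Each has the form (A1), with $M\leqslant4nq+p$, and has a unique solution exactly when every $Y_i$ has full row rank.

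For (A4), the vector $(I-\tilde P)v$ has blocks $V_ia_i$ on the retained rows and equals $\mu-X\gamma$ elsewhere. For (A5), the vector $\tilde P'h$ has blocks $c_i$ and zeros elsewhere. In both cases the vector is an affine function of the solution, and this function does not depend on $\vartheta$.

Let $\Psi_1(g,V)$ and $\Psi_2(g,h,V)$ be the suprema of Lemma A2 for these two families. They are measurable by continuity in $\vartheta$, and neither depends on $\theta$. As $d\leqslant\nu\leqslant3d$ and $1+M/\nu\leqslant2+4nq/d$, both have expectation over $g$ at most $CK$.

Put $\Gamma_1=E\{\Psi_1(\varepsilon,V)\mid\varepsilon\}$. This does not depend on $\theta$, because the distribution of $V$ does not. For each $\theta$, (A3) and the Cauchy–Schwarz inequality give
$$
|T_1|=|E\{\varepsilon'(I-\tilde P)v\mid\varepsilon\}|\leqslant(2\Gamma_1\,v'A_Dv)^{1/2}.\tag{A6}
$$

For $T_2$ we use decoupling followed by a quadratic inequality, as in Krahmer et al. (2014). Let $\varepsilon^*$ be an independent copy of $\varepsilon$. Then $g=(\varepsilon+\varepsilon^*)/\sqrt2$ and $h=(\varepsilon-\varepsilon^*)/\sqrt2$ are independent standard normal vectors, and
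$$
T_2=2E(g'P_Dh\mid\varepsilon)=2E(g'\tilde P'h\mid\varepsilon).
$$
With $\Gamma_2=E\{\Psi_2(g,h,V)\mid\varepsilon\}$, (A3) yields
$$
T_2^2\leqslant8\Gamma_2E(h'P_Dh\mid\varepsilon)=4\Gamma_2(2\,\mathrm{tr}\,P_D+T_2).
$$
Therefore $|T_2|\leqslant(8\Gamma_2\,\mathrm{tr}\,P_D)^{1/2}+4\Gamma_2$. Adding (A6) and applying the Cauchy–Schwarz inequality proves (A2) with $\Gamma=2\Gamma_1+8\Gamma_2$. □

### *Proof of Theorem 1*

Extend $T_1$ and $T_2$ linearly to weights. By concavity of the square root, (A2) holds with $w$ in place of $\theta$. When $\hat\sigma^2=1$, expanding the squares in (3) gives
$$
\hat C_\lambda(w)-(1+\lambda)\|\varepsilon\|^2=L(w)+\lambda Q(w)+(2+2\lambda)T_1(w)-(2+\lambda)T_2(w).\tag{A7}
$$
Since $0\leqslant\mathrm{tr}\,P(w)\leqslant N$, a general $\hat\sigma^2$ changes the difference between two criterion values by at most $2(1+\lambda)\Delta$.

For (i), the sum of the last two terms in (A7) has absolute value at most
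$$
4\{\Gamma Q(w)\}^{1/2}+4\Gamma\leqslant\lambda Q(w)+8\Gamma/\lambda .
$$
Hence, for every $w\in\mathcal W_0$,
$$
L(\hat w)\leqslant L(w)+2\lambda Q(w)+16\Gamma/\lambda+1+4\Delta .
$$
Take the infimum and then expectations, noting that $K\geqslant1$.

For (ii), $\mathrm{RSS}(\theta)\leqslant\|y\|^2$ implies $v'A_Dv\leqslant2\|y\|^2+2\|\varepsilon\|^2$. Thus $Q(w)\leqslant\bar Q=2\|y\|^2+2\|\varepsilon\|^2+N$ on $\mathcal W_y$, and (A7) gives
$$
L(\hat w)-\inf_{w\in\mathcal W_0}L(w)\leqslant4(\Gamma\bar Q)^{1/2}+4\Gamma+1+2\Delta.\tag{A8}
$$
Since $E(\bar Q)=2E\|\mu\|^2+5N$, the result follows from the Cauchy–Schwarz inequality. □

### *Proof of Corollary 1*

The predictor $y$ has risk $N$, so $\xi_N\leqslant N$. The assumptions therefore imply $K=o(\xi_N)$ and $\xi_N\to\infty$, and the right side of (A8) is $o_p(\xi_N)$.

Given $y$, the vector $\mu-E(\mu\mid y)$ is centred normal, with a nonrandom covariance matrix that is at most $I_N$ and has trace $\xi_N$. By the inequality of Anderson (1955), shifting a centred normal vector cannot increase the probability of a centred ball. Chebyshev's inequality then gives
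$$
\mathrm{pr}\{L(\hat w)\leqslant\xi_N/2\}\leqslant\mathrm{pr}\{\|\mu-E(\mu\mid y)\|^2\leqslant\xi_N/2\}\leqslant8/\xi_N\to0 .
$$
Together with (A8), this proves the result. □

### *Proof of Theorem 2*

Both parts embed many independent covariance problems in a design with only $k$ random effects. We first bound the cost of these problems.

**LEMMA A4.** *There are absolute constants* $0<c_1\leqslant1/16$ *and* $c_2>0$ *and, for each* $m$, *a sign-symmetric distribution on symmetric* $m\times m$ *matrices of norm at most one, with the following property.*

*Divide the clusters among* $T$ *types, with at most* $\lceil n/T\rceil$ *of each. Draw* $H=(H_1,\ldots,H_T)$ *independently from this distribution, and put* $A_t=(I+\rho H_t)/3$, *where* $\rho>0$ *and* $\rho^2\leqslant c_1\min(1,mT/n)$. *Given* $H$, *let the* $\mu_i$ *be independent, with* $\mu_i\sim N(0,A_t^{-1}-I)$ *for a cluster of type* $t$. *Let* $\mu^H=E(\mu\mid y,H)$, *which has blocks* $y_i-A_ty_i$. *Then every predictor satisfies*
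$$
E\|\tilde\mu-\mu\|^2\geqslant E\|\mu^H-\mu\|^2+c_2\rho^2N .
$$

*Proof.* Since $\rho\leqslant1/4$, we have $2I\preceq A_t^{-1}\preceq4I$. We use two standard facts (Vershynin, 2018, § 4.4). First, for an absolute constant $c_0\geqslant1$, at least half of the symmetric $m\times m$ matrices with entries $\pm1$ have norm at most $c_0m^{1/2}$. Second, the expected squared norm of an $m\times j$ standard normal matrix is at most $C(m+j)$.

Let $H_t=\omega/(c_0m^{1/2})$, where $\omega$ is uniform on the sign matrices that obey the norm bound. Let $Y$ be the $m\times n_t$ response matrix of type $t$, and put $\bar H_t=E(H_t\mid Y)$. The types are independent, so
$$
E\|\tilde\mu-\mu\|^2-E\|\mu^H-\mu\|^2=E\|\tilde\mu-\mu^H\|^2\geqslant\frac{\rho^2}9\sum_t\big(E\|H_tY\|_F^2-E\|\bar H_tY\|_F^2\big).\tag{A9}
$$
Moreover, $E\|H_tY\|_F^2\geqslant2n_tm/c_0^2$.

For symmetric $B$, comparison with unrestricted independent signs gives
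$$
E\,e^{\mathrm{tr}(B\omega)}=E\cosh\{\mathrm{tr}(B\omega)\}\leqslant1+2(e^{\|B\|_F^2}-1)\leqslant e^{2\|B\|_F^2}.
$$
Let $\bar\omega=E(\omega\mid Y)$, and let $\mathcal D(Y)$ be the Kullback–Leibler divergence of the posterior of $\omega$ from its prior. The variational inequality $\mathrm{tr}(B\bar\omega)\leqslant\mathcal D(Y)+2\|B\|_F^2$, with $B=\bar\omega/4$, gives $\|\bar\omega\|_F^2\leqslant8\mathcal D(Y)$.

The mutual information $E\{\mathcal D(Y)\}$ is at most $n_t$ times the mean divergence of $N(0,A_t^{-1})$ from $N(0,3I)$. Each eigenvalue $x$ of $\rho H_t$ contributes $\{\log(1+x)-x/(1+x)\}/2\leqslant\rho^2$ to that divergence. Consequently $E\|\bar H_t\|_F^2\leqslant8n_t\rho^2$.

Split according to whether $\|Y\|^2\leqslant c_3(n_t+m)$. The complementary event has probability at most $C/c_3$. Using $\|\bar H_t\|\leqslant1$ and $E\|Y\|_F^4\leqslant48(n_tm)^2$, we obtain
$$
E\|\bar H_tY\|_F^2\leqslant8c_3\rho^2n_t(n_t+m)+Cc_3^{-1/2}n_tm .
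$$
Here $\rho^2(n_t+m)\leqslant3c_1m$. Choosing $c_3$ large and then $c_1$ small makes the right side at most $n_tm/c_0^2$. Now (A9) gives the claim with $c_2=1/(9c_0^2)$. □

In both constructions below, $J=\lfloor k/(2m)\rfloor$, so that $mJ\geqslant k/4$. The vector $b$ is divided into blocks of length $m$, and unused coordinates have zero covariates.

For (ii), let $J_1=\min\{J,\lceil(n/k)^{1/2}\rceil\}$, and use blocks $\alpha_1,\ldots,\alpha_J,\zeta_1,\ldots,\zeta_{J_1}$. There are $T=JJ_1$ types, and a cluster of type $(a,j)$ has $Z_ib=\alpha_a+\zeta_j$. Apply Lemma A4 with $\rho^2=c_1\min(1/J_1,mT/n)$.

The symmetric matrices $\Theta_{aj}=(A_{aj}^{-1}-3I)/2$ have norm at most $2\rho$, so $\sum_j\Theta_{aj}^2\preceq I$. Take independent standard normal vectors $\zeta_j$ and $\eta_a$, and set
$$
\alpha_a=\sum_j\Theta_{aj}\zeta_j+\Big(I-\sum_j\Theta_{aj}^2\Big)^{1/2}\eta_a .
$$
If $D$ is the resulting covariance matrix of $b$, then $Z_iDZ_i'=2I+2\Theta_{aj}=A_{aj}^{-1}-I$. Thus every value of $H$ gives a model (2) of the required kind, with Bayes predictor $\mu^H$. For at least one such value, the excess risk is at least $c_2\rho^2N$. Part (ii) follows because
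$$
1/J_1\geqslant\tfrac12\min\{1,(k/n)^{1/2}\},\qquad mT/n\geqslant\min\{k^2/(16N),\ (k/n)^{1/2}/4\}.
$$

For (i), let $s$ be the least positive integer with $s2^s\geqslant(n/k)^{1/2}$. Then
$$
s2^s\leqslant4\max\{1,(n/k)^{1/2}\},\qquad s+1\leqslant3\ell.\tag{A10}
$$
Use blocks $\alpha_1,\ldots,\alpha_J,\zeta_0,\ldots,\zeta_s$, which fit because $k\geqslant6m\ell$. The $T=J2^s$ types are the pairs $(a,z)$ with $z\in\{0,1\}^s$, and
$$
Z_ib=\alpha_a+\zeta_0+\sum_{l=1}^sz_l\zeta_l .
$$
Put $\rho^2=c_4s^{-1}\min\{1,(k/n)^{1/2}\}$. Since $mT/n\geqslant(k/n)^{1/2}/(4s)$, Lemma A4 applies when $c_4$ is small. We show that a limit of model averages is nearly as good as $\mu^H$.

Let $\tau=2c_2^{-1/2}$. For $u\in\{0,1\}^s$, define
$$
G_{au}=2^{-s/2}\sum_z(-1)^{u'z}H_{az},\qquad H^\tau_{az}=2^{-s/2}\sum_u(-1)^{u'z}G^\tau_{au},
$$
where $G^\tau_{au}$ is $G_{au}$ with its eigenvalues truncated to $[-\tau,\tau]$. By independence and sign symmetry, only paired indices contribute to $E\,\mathrm{tr}(G_{au}^4)$, which is therefore at most $3m$. Hence $E\|G_{au}-G_{au}^\tau\|_F^2\leqslant3m/\tau^2$.

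Translating $z$ modulo 2 preserves the law of $H$ and, because truncation is odd, commutes with the map $H\mapsto H^\tau$. Thus $E\|H_{az}-H_{az}^\tau\|_F^2$ does not depend on $z$, and by Parseval's identity it is at most $3m/\tau^2$. Let $\mu^\tau$ have blocks $y_i-(I+\rho H^\tau_{az})y_i/3$. It is a function of $(y,H)$, so
$$
E\|\mu^\tau-\mu\|^2-E\|\mu^H-\mu\|^2=E\|\mu^\tau-\mu^H\|^2\leqslant2\rho^2N/\tau^2=c_2\rho^2N/2.\tag{A11}
$$

To represent $\mu^\tau$, fix $u\in\{0,1\}^s$ and $j\in\{0,\ldots,s\}$, and put $B_{auj}=I/2+(-1)^jG^\tau_{au}/(4\tau)$. Its eigenvalues lie in $[1/4,3/4]$. Consider the candidate model in which the $\alpha_a$ are independent with covariance matrices $B_{auj}^{-1}-I$, while
$$
\zeta_0=-xj\zeta,\qquad\zeta_l=xu_l\zeta\quad(l=1,\ldots,s)
$$
for an independent standard normal vector $\zeta$. On type $(a,z)$, its block of $A_D$ is
$$
\{B_{auj}^{-1}+x^2(u'z-j)^2I\}^{-1}\to B_{auj}\,1(u'z=j)\qquad(x\to\infty).
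$$
The equally weighted average of these limits over $(u,j)$ is
$$
\frac1{s+1}\Big(\frac I2+\frac{H^\tau_{az}}{4\tau2^{s/2}}\Big).
$$
Give this average total weight $\pi=4\tau(s+1)2^{s/2}\rho/3$. By (A10), $\pi\leqslant1/2$ when $c_4$ is small. Give the remaining weight to a model with $A_D=a_0I$, where
$$
(1-\pi)a_0+\pi/(2s+2)=1/3 .
$$
Here $0<a_0<1$, so such a model is obtained by taking all $\zeta_l=0$ and $\mathrm{cov}(\alpha_a)=(a_0^{-1}-1)I$.

The combined block tends to $(I+\rho H^\tau_{az})/3$. Therefore $\inf_wL(w)\leqslant\|\mu^\tau-\mu\|^2$. Lemma A4 and (A11) give
$$
E\Big\{\|\tilde\mu-\mu\|^2-\inf_wL(w)\Big\}\geqslant c_2\rho^2N/2 .
$$
The same inequality holds conditionally on at least one value of $H$, under which $\mu$ is normal with $E\|\mu\|^2\leqslant3N$. Since $s\leqslant3\ell$, this proves (i). □

### *Proof of Theorem 3*

Constants may now depend on $m$ and $\kappa$. Let $f_i$ be the density of $y_i$, and define
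$$
\mathcal E(h)=\sum_iE\|h_i(y_i)-E(\mu_i\mid y_i)\|^2 .
$$
Let $h^*$ minimize $\mathcal E$ over $\mathcal F$. The choice of $R$ and (5) give
$$
\mathrm{pr}(y_i\notin B_i)\leqslant C\delta^4,\qquad E\|[\mu_i]-\mu_i\|\leqslant C\delta^3.\tag{A12}
$$

First we count the rules. The rounded fits of a vector $\gamma\in\mathbb R^{p+k}$ are determined by its membership of $M\leqslant2RN/\delta^3$ half-spaces. By the Sauer–Shelah lemma, these produce at most $\sum_{j\leqslant p+k}\binom Mj$ patterns. Since $M/(p+k)\leqslant2Rm/\delta^4$,
$$
\log|\mathcal F|\leqslant CS(p+k)\Lambda\leqslant Cn\delta^{1/2}\Lambda.\tag{A13}
$$

Second we bound $\mathcal E(h^*)$ by sampling; compare the mixture approximation of Li & Barron (2000). Draw $\gamma_1,\ldots,\gamma_S$ independently from the law of $(\beta',b_1')'$. Fix $i$ and $x$, let $\phi$ be the standard normal density on $\mathbb R^{m_i}$, and write
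$$
f=f_i(x),\qquad a=E\{\mu_i\phi(x-\mu_i)\},
$$
$$
\hat f=\frac1S\sum_s\phi(x-u_{si}),\qquad\hat a=\frac1S\sum_su_{si}\phi(x-u_{si}).
$$
Then $E(\mu_i\mid y_i=x)=a/f$ and
$$
h_i(x)-a/f=\{\hat a-a+h_i(x)(f-\hat f)\}/f .
$$
By (A12), the biases of $\hat f$ and $\hat a$ are at most $C\delta^3$ and $CR\delta^3$. Their total variances are at most $E(\hat f)/S$ and $mR^2E(\hat f)/S$. Since $\|h_i\|\leqslant CR$, whenever $f\geqslant\delta^2$ we have
$$
f\,E\|h_i(x)-a/f\|^2\leqslant C\Lambda(S^{-1}+\delta^4).
$$
Integrate over $\{x\in B_i:f_i(x)\geqslant\delta^2\}$, which has volume at most $C\Lambda^{m/2}$. Its complement has probability at most $C\delta^2\Lambda^{m/2}$, and by the Cauchy–Schwarz inequality contributes at most $C\delta\Lambda^{1+m/4}$. Summing over $i$ gives
$$
\mathcal E(h^*)\leqslant Cn\delta^{1/2}\Lambda^{1+m/2}.\tag{A14}
$$

Third we control the derivatives in the criterion. Bounding derivatives of normal mixtures at a logarithmic cost is an idea of Jiang & Zhang (2009). For $h\in\mathcal F$ and $g_i=h_i-h_i^*$, we claim that
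$$
E\big[\{\mathrm{div}\,g_i(y_i)\}^21(y_i\in B_i)\big]\leqslant C\Lambda^5\{E\|g_i(y_i)\|^2+\delta\}.\tag{A15}
$$
The $j$th coordinate of $h_i(x+te_j)$ equals
$$
\sum_sw_{si}(x)u_{sij}e^{tu_{sij}}\Big/\sum_sw_{si}(x)e^{tu_{sij}} .
$$
For complex $|t|\leqslant1/(2R)$, the denominator has modulus at least $2-e^{1/2}$. Hence $\psi(t)=g_{ij}(x+te_j)$ is analytic and bounded by $10R$ on this disc. By Cauchy's estimates, its Taylor polynomial $\psi_J$ of degree $J=\lceil2\Lambda\rceil$ has error at most $10R2^{-J}$ on $[-\eta,\eta]$, where $\eta=1/(4R)$.

Bernstein's polynomial inequality gives $|\psi_J'(0)|\leqslant J\eta^{-1}\max|\psi_J|$ on this interval. Expansion in Legendre polynomials bounds that maximum by $J+1$ times the root mean square. Therefore
$$
|\psi'(0)|^2\leqslant C\Lambda^5\Big\{\frac1{2\eta}\int_{-\eta}^\eta\psi(t)^2\,dt+\delta\Big\}.\tag{A16}
$$
Since $\nabla\log f_i(x)=-E(\varepsilon_i\mid y_i=x)$, two applications of Jensen's inequality give
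$$
\exp\{\|\nabla\log f_i(x)\|^2/2\}\leqslant(2\pi)^{-m_i/2}/f_i(x)\leqslant\exp(E\|x-\mu_i\|^2/2).
$$
Thus $f_i(x)\leqslant Cf_i(x+te_j)$ for $x\in B_i$ and real $|t|\leqslant\eta$. Multiplying (A16) by $f_i(x)$, integrating over $B_i$ and summing over $j$ proves (A15).

Finally, put
$$
V(h)=\sum_i\big\{\tfrac14\|g_i(y_i)\|^2-\check C_i(h)+\check C_i(h^*)\big\}.
$$
By Stein's identity and (A12), the expectation of $\sum_i\{\check C_i(h)-\check C_i(h^*)\}$ is within $Cn\delta$ of $\mathcal E(h)-\mathcal E(h^*)$. Also $\sum_iE\|g_i(y_i)\|^2\leqslant2\mathcal E(h)+2\mathcal E(h^*)$. Hence
$$
E\{V(h)\}\leqslant-\tfrac12\mathcal E(h)+\tfrac32\mathcal E(h^*)+Cn\delta .
$$
The summands of $V(h)$ are independent and bounded by $C\Lambda$. On $B_i$,
$$
\check C_i(h)-\check C_i(h^*)=g_i'(h_i+h_i^*-2y_i)+2\,\mathrm{div}\,g_i ,
$$
so (A15) bounds the sum of their second moments by $C\Lambda^5\{\mathcal E(h)+n\delta\}$.

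Take $t=c\Lambda^{-5}$ with $c$ small. The inequality $e^x\leqslant1+x+x^2$ for $|x|\leqslant1$ gives
$$
\log E\{e^{tV(h)}\}\leqslant Ct\{\mathcal E(h^*)+n\delta\}.
$$
Summing the exponentials over $\mathcal F$ and applying Jensen's inequality, we obtain
$$
E\Big\{\max_{h\in\mathcal F}V(h)\Big\}\leqslant C\{\mathcal E(h^*)+n\delta+\Lambda^5\log|\mathcal F|\}.
$$
Because $\check h$ minimizes the criterion, $\sum_i\|\check h_i(y_i)-h_i^*(y_i)\|^2\leqslant4V(\check h)$. Consequently
$$
E\|\check\mu-\mu\|^2-\xi_N=E\|\check\mu-E(\mu\mid y)\|^2\leqslant8E\Big\{\max_{h\in\mathcal F}V(h)\Big\}+2\mathcal E(h^*).
$$
The theorem follows from (A13) and (A14). □
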